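# The Nursevendor Problem Revisited: Optimal Staffing and the Cost of Myopia Under Endogenous Absenteeism

Claude

*Autonomous unpublished manuscript*

In the nursevendor model of Green, Savin and Savva, scheduled nurses are absent independently, with a probability that falls as more nurses are scheduled. For logit absenteeism, and under two bounds on the absenteeism rate, those authors proved that greedy search finds the optimal staffing level and that ignoring endogeneity leads to understaffing. We show that neither bound is needed when demand has an increasing failure rate. For logit, probit and every other choice model with a log-concave shock density, expected cost is then concave up to some level and convex beyond it. This identifies the optimum and gives a necessary and sufficient condition for greedy search to find it. For arbitrary demand, we replace the two bounds by one weaker condition. Finally, for any demand with finite mean and any non-increasing absenteeism rate, a self-consistent myopic planner never overstaffs and pays at most $1/(1-\gamma)$ times the optimal cost, where $\gamma$ is the absenteeism rate she observes. This factor is tight.

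## 1. Introduction and Literature Review

A hospital fixes its nursing schedule before it knows how many nurses it will need or how many will come to work. Green et al. (2011, 2013), henceforth GSS, found in emergency department data that absences are less frequent on more fully staffed shifts. An additional nurse therefore adds capacity and also makes her colleagues more reliable. The second effect creates increasing returns, which can destroy the convexity on which newsvendor analysis relies.

The main result of GSS, their Proposition 2, restores convexity through two restrictions. The expected number of absent nurses may not exceed two, and the absenteeism rate must lie below a bound determined by the demand distribution. Their comparative statics and their understaffing result (their Proposition 3) rest on the same restrictions. GSS note that these can be too demanding when regular and overtime wages are close, and they leave open the shape of the cost function when the restrictions fail.

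The later staffing work that we know of takes other directions. Wang and Gupta (2014) study heterogeneous absenteeism rates. Ryu and Jiang (2019) solve a distributionally robust model by integer programming. Chen et al. (2026) prove convexity and $K$-convexity under binomial turnover, with a turnover probability that does not depend on the workforce size.

A second literature studies planners who ignore the effect of their decisions on their data (Cooper et al. (2006), Lee et al. (2012), Perdomo et al. (2020)). Their losses can be arbitrarily large in general (Lee et al. (2012), Miller et al. (2021)). Catalán (2026) derives dual bounds and exact loss formulas when demand responds linearly to the decision. In our setting it is the binomial supply that responds.

We make three contributions.

1. For arbitrary demand and any non-increasing absenteeism rate, we give a single hazard-rate condition under which greedy search is optimal (Proposition 1). In the GSS model, it is the weakest condition for convexity at a staffing level that uses only the hazard rate at that level. Their second restriction implies it, so their first is unnecessary (Corollary 1).

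2. Our main result (Proposition 2) removes both restrictions when demand has an increasing failure rate (IFR) and attendance follows a choice model with log-concave shock density. With absences paid in full, as in GSS, cost is concave and then convex. The optimum is one of two explicit candidates, and greedy search is optimal whenever it schedules at least one nurse. An example shows that IFR cannot simply be omitted.

3. We prove the understaffing result for arbitrary demand and any non-increasing rate, and we find the exact worst-case cost of myopia (Proposition 3).

We use several classical ideas: variation diminution (Karlin (1968)), its proof by corner cutting (see Micchelli and Pinkus (1991)), and the comparison of IFR laws with memoryless ones (Barlow and Proschan (1965)). What we add is that variation diminution survives endogenous absenteeism, together with an analysis of the geometric case to which it reduces the problem.

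Our formal comparisons are with the January 2011 manuscript of GSS. We could not consult the text of the journal version. As we recall, it also allows reduced pay for absent nurses, so we include that feature.

Section 2 presents the model, Section 3 the results, and Section 4 their limits. Proofs are collected in the Appendix.

## 2. Endogenous Nurse Absenteeism: The Staffing Model

### 2.1. Costs and Greedy Search

The required number of nurses, $T$, takes values in $\{0,1,\dots\}$ and has finite mean. Write $S(k)=P(T>k)$. The hazard rate is $h(k)=P(T=k)/P(T\ge k)$, with $h(k)=1$ if $P(T\ge k)=0$. Demand is IFR if $h$ is non-decreasing.

Throughout, the absenteeism rate $\gamma(y)\in(0,1)$ is non-increasing in the number $y$ of scheduled nurses, and $p_y=1-\gamma(y)$. Attendance is $N_y\sim\mathrm{Bin}(y,p_y)$, independent of $T$. A nurse who attends costs $w_r$, an absent nurse costs $w_a\in(0,w_r]$, and each unit of shortage costs $w_e>w_r$. The GSS model is the case $w_a=w_r$. With $v=w_r-w_a$, expected cost is

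$$W(y)=w_a y+v\,EN_y+w_eE(T-N_y)^+ .\tag{1}$$

Since $W(y)\ge w_ay$, there is a smallest minimizer $y^*$. Define

$$g(k)=w_eS(k)-v,\qquad G(y)=E\sum_{k<N_y}g(k),\qquad m(y)=G(y+1)-G(y).\tag{2}$$

Then $W(y)=W(0)+w_ay-G(y)$, so $m(y)$ is the marginal benefit of one more scheduled nurse. Greedy search stops at

$$y^g=\min\{y\ge0:\ m(y)\le w_a\}.\tag{3}$$

GSS use the logit rate

$$\gamma(y)=1/(1+e^{\alpha+\beta y}),\qquad \alpha,\beta\ge0,\tag{4}$$

with estimates $\alpha=1.533$ and $\beta=0.092$. They prove $y^*=y^g$ provided that, for all $y\ge y^g$,

$$y\gamma(y)\le2,\tag{5}$$

$$p_y^{\,y-1}\big[yP(T=y-1)+P(T=y-2)\big]\ \ge\ P(T\ge y-2)>0.\tag{6}$$

Here (6) is their bound $\gamma(y)\le\gamma_T(y)$ with the root cleared, wherever $\gamma_T(y)$ is defined. If demand has a largest value $T_{\max}$, then (6) always fails at $y=T_{\max}+2$.

### 2.2. Sign Patterns of the Marginal Benefit

For any sequence $f$, let

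$$(Mf)(y)=\sum_{k=0}^{y}\big[P(N_{y+1}>k)-P(N_y>k)\big]f(k),\tag{7}$$

so that $m=Mg$. The coefficients are non-negative, because $N_y$ increases stochastically in $y$. The coefficient of $f(0)$ is $\gamma(y)^y-\gamma(y+1)^{y+1}>0$.

A *pattern* is a string $(\sigma_1,\dots,\sigma_r)$ of alternating signs. A sequence $f$ *shows* the pattern if $\sigma_if(k_i)>0$ for some indices $k_1<\dots<k_r$, which we call witnesses.

**Lemma 1.** *If $Mf$ shows a pattern on $\{0,\dots,n\}$, then $f$ shows the same pattern on $\{0,\dots,n\}$.*

The lemma lets us compare a demand distribution with a simpler one without expanding the binomial sums.

## 3. Endogenous Nurse Absenteeism: Staffing Decisions

### 3.1. Optimal Staffing Under Arbitrary Demand

Let $a(y)=y\gamma(y)$ be the expected number of absences, and let $\kappa(y)=2a(y)-a(y-1)-a(y+1)$ for $y\ge1$. Our condition is

$$h(y)\,p_{y+1}^{\,y+1}\ \ge\ \kappa(y).\tag{8}$$

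**Proposition 1.** *a) If (8) holds for every $y>y^g$, then $y^*=y^g$.*

*b) Let $w_a=w_r$, and fix $y\ge1$ and $\eta\in[0,1]$. Then $W(y+1)-2W(y)+W(y-1)\ge0$ for every demand distribution with $h(y)=\eta$ if and only if $\eta\,p_{y+1}^{\,y+1}\ge\kappa(y)$.*

*c) Whether or not (8) holds, $y^*$ does not decrease when $T$ increases stochastically. It does not increase when $w_r$ and $w_a$ are raised by a common factor.*

Condition (8) holds for every demand distribution at levels where $a$ is convex. For the logit rate this gives the following comparison with GSS.

**Corollary 1.** *Under (4), condition (8) holds at $y\ge1$ if either (6) holds at $y+1$ or $\beta(y-1)\ge2.4$.*

Proposition 1 therefore contains Proposition 2 of GSS. Restriction (5) can be deleted, and when $\beta>0$ restriction (6) matters at only finitely many levels. The numerical gap is also large. At the GSS estimates and $y=10$, condition (8) holds once $h(10)\ge0.019$, whereas (6) at $y=11$ forces $h(10)>0.19$.

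### 3.2. Optimal Staffing Under IFR Demand

We now describe the whole cost function, including the region where it is not convex. Suppose that

$$1-\gamma(y)=H(\alpha+\beta y),\qquad \alpha\in\mathbb R,\quad\beta\ge0,\tag{9}$$

where $H$ is a distribution function with a log-concave density. This covers the logit and probit models that GSS estimate. IFR demand includes the Poisson, binomial, geometric, discrete uniform and deterministic cases.

Call a sequence $x$ *unimodal* if $x(j)\ge\min\{x(i),x(l)\}$ whenever $i<j<l$. For $z\in[0,1]$, let $e_z(k)=z^k$, with $0^0=1$, and let $m_z=Me_z$. For $0<z<1$ and $w_a=w_r$, the sequence $m_z$ is proportional to the marginal benefit under geometric demand.

**Lemma 2.** *Under (9), $m_z$ is unimodal for every $z\in[0,1]$.*

Lemma 1 transfers this property to all IFR distributions.

**Proposition 2.** *Let $T$ be IFR and let (9) hold. Suppose that either $w_a=w_r$ or $\gamma(1)\le1/2$.*

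*a) The sequence $\max\{m(y),0\}$ is unimodal. If $w_a=w_r$, there is a level $y_0$ such that $W$ is concave on $\{0,\dots,y_0+1\}$ and convex on $\{y_0,y_0+1,\dots\}$.*

*b) The set $I=\{y:m(y)>w_a\}$ is a finite set of consecutive integers. Let $\hat y=1+\max I$, with $\hat y=0$ if $I$ is empty. Then*

$$y^*=\begin{cases}\hat y,&\text{if }W(\hat y)<W(0),\\ 0,&\text{otherwise.}\end{cases}$$

*c) Greedy search fails, meaning $y^g\ne y^*$, if and only if*

$$m(0)\ \le\ w_a\ <\ \sup_{y\ge1}G(y)/y.\tag{10}$$

*In particular, $y^*=y^g$ whenever $y^g\ge1$.*

In the GSS model, (10) reads

$$(1-\gamma(1))\,P(T>0)\ \le\ \frac{w_r}{w_e}\ <\ \sup_{y\ge1}\frac{E\min(T,N_y)}{y}.\tag{11}$$

Greedy search can thus err in only one way: it schedules nobody because a lone nurse does not pay for herself, although a team would. At the GSS estimates, it is optimal for every IFR demand whenever $w_r/w_e<0.835\,P(T>0)$.

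Two examples, both with $w_a=w_r$, $w_e=1$ and the GSS estimates, show that the qualifications are needed.

*The interval (11) can be non-empty.* Let $T=10$ and $w_r=0.9$. Then $m(0)=p_1<0.836$, so $y^g=0$ and $W(y^g)=10$. However, $W(10)=9+10\gamma(10)<9.8$.

*IFR cannot be omitted.* Let $P(T=1)=0.1$, $P(T=100)=0.9$ and $w_r=0.8$. Then $m(0)=p_1>0.835$ and $m(1)=2p_2-p_1-0.1p_2^2<0.789$, so $y^g=1$. However, $W(1)>90$, while $W(100)\le80+100\gamma(100)<80.01$.

### 3.3. Myopic Staffing with Learning: Direction and Cost of the Error

A planner who treats the attendance probability as a constant $p$ minimizes

$$V(y,p)=w_ay+vyp+w_eE\big(T-\mathrm{Bin}(y,p)\big)^+.\tag{12}$$

Following GSS, call $y^{\rm ML}$ *self-consistent* if it is the smallest minimizer of $V(\cdot,p_{y^{\rm ML}})$. The absenteeism observed at such a level confirms the planner's choice. We do not assert that a self-consistent level exists. The next result applies to each one that does, and it needs none of IFR, (8) or (9).

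**Proposition 3.** *Let $y^{\rm ML}$ be self-consistent.*

*a) $y^{\rm ML}\le y^*$.*

*b) Its cost satisfies*

$$\frac{W(y^{\rm ML})}{W(y^*)}\ \le\ \frac{1-\gamma(y^*)}{1-\gamma(y^{\rm ML})}\ \le\ \frac1{1-\gamma(y^{\rm ML})}\tag{13}$$

*whenever $W(y^*)>0$.*

*c) Fix a rate function with $\gamma(y)\to0$, and a level $n\ge0$. Consider all demand distributions and costs with $w_a=w_r$ for which $n$ is self-consistent and $W(y^*)>0$. The supremum of $W(n)/W(y^*)$ over these instances equals $1/(1-\gamma(n))$.*

The last bound in (13) uses only a quantity that the myopic planner observes. A self-consistent unit with 7.34% absenteeism, the average in the GSS data, is within 8% of the optimal cost however strong the endogeneity is. Under (4) with $\beta>0$, the worst ratio over all self-consistent levels, demands and costs is exactly $1+e^{-\alpha}$.

## 4. Discussion

Under IFR demand and log-concave attendance shocks, the increasing returns created by endogenous absenteeism are confined to low staffing levels. The planner needs to compare only one positive level with scheduling nobody. For other demand distributions, condition (8) certifies greedy search, but it is sufficient and not necessary for that purpose.

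We retain the GSS assumptions of a single shift, identical and independent nurses, and unlimited overtime. Proposition 2 does not cover the case in which absences are paid at a reduced rate and $\gamma(1)>1/2$. The tightness in Proposition 3(c) is over all demand distributions, and a smaller constant may hold for IFR demand.

## Appendix

### Proof of Lemma 1

Consider a vector $(u_0,\dots,u_{n+1})$ with differences $d_k=u_{k+1}-u_k$. A *cut* at $j\in\{1,\dots,n+1\}$ with parameter $\theta\in(0,1]$ replaces $u_j$ by $(1-\theta)u_{j-1}+\theta u_j$. It replaces $d_{j-1}$ by $\theta d_{j-1}$ and, if $j\le n$, replaces $d_j$ by $d_j+(1-\theta)d_{j-1}$. No other difference changes.

*A cut creates no new pattern in the differences.* Suppose the new differences show a pattern. Only the sign at index $j$ can have changed. So the same witnesses work for the old differences, unless $j$ is a witness and the old $d_j$ lacks the required sign. In that case $d_{j-1}$ has that sign. Then $j-1$ is not a witness, because consecutive witnesses have opposite signs, and we can use it in place of $j$.

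*Binomial thinning is a product of cuts.* Fix $r\le n+1$ and $\theta$. For $i=1,\dots,r$ in turn, cut at $j=r,r-1,\dots,i$. By induction, after round $i$ the entry at $j\in\{i,\dots,r\}$ is $Eu_{j-i+\mathrm{Bin}(i,\theta)}$, where $u$ is the starting vector. The resulting map $\Theta_{r,\theta}$ replaces $u_j$ by $Eu_{\mathrm{Bin}(j,\theta)}$ for $j\le r$ and leaves the other entries unchanged.

Now start from $u_j=\sum_{k<j}f(k)$, whose differences are $f$. Apply $\Theta_{n+1,p_{n+1}}$, and then $\Theta_{r,\,p_r/p_{r+1}}$ for $r=n,\dots,1$. These parameters lie in $(0,1]$ because $\gamma$ is non-increasing. Recall that $\mathrm{Bin}(\mathrm{Bin}(j,\theta),p)$ has law $\mathrm{Bin}(j,\theta p)$. Hence, after the step indexed by $r$, each entry $j\le r$ equals $Eu_{\mathrm{Bin}(j,p_r)}$. The final entries are therefore $Eu_{N_j}$, and their differences are $Mf$. □

### Proof of Proposition 1

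Fix $y\ge1$ and let $\eta=h(y)$. Put $f(k)=1$ for $k<y$ and $f(y)=1-\eta$. With $\mu(y)=EN_y=y-a(y)$, we have

$$Mf(y-1)=\mu(y)-\mu(y-1)>0,\qquad Mf(y)=\mu(y+1)-\mu(y)-\eta\,p_{y+1}^{\,y+1}.$$

Consequently,

$$Mf(y)-Mf(y-1)=\kappa(y)-\eta\,p_{y+1}^{\,y+1}.\tag{A1}$$

We claim that (8) implies

$$m(y)\le\max\{m(y-1),0\}.\tag{A2}$$

If not, choose $\lambda>0$ with $m(y-1)<\lambda<m(y)$, and set $c=\lambda/Mf(y-1)$. By (A1) and (8), $M(g-cf)$ is negative at $y-1$ and positive at $y$. By Lemma 1, $g-cf$ shows $(-,+)$ on $\{0,\dots,y\}$.

The sequence $g-cf$ is non-increasing on $\{0,\dots,y-1\}$. So the positive witness must be $y$, and $g(y-1)<c$. But then

$$g(y)=(1-\eta)w_eS(y-1)-v\le(1-\eta)g(y-1)\le cf(y),$$

a contradiction. This proves (A2).

a) By (A2) and induction, $m(y)\le w_a$ for all $y\ge y^g$. By definition, $m(y)>w_a$ for $y<y^g$. Thus $W$ decreases strictly up to $y^g$ and is non-decreasing afterwards.

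b) When $v=0$ we have $m\ge0$, so (A2) gives $m(y)\le m(y-1)$, which is convexity at $y$. Conversely, take $P(T=y)=\eta$ and $P(T=y+1)=1-\eta$. Then $h(y)=\eta$ and $g=w_ef$ on $\{0,\dots,y\}$. By (A1), the second difference of $W$ at $y$ is $w_e[\eta\,p_{y+1}^{\,y+1}-\kappa(y)]$.

c) We use the standard argument of Topkis (1978). Adding a non-decreasing function to $W$ cannot raise its smallest minimizer. Raising both wages by a common factor adds a positive multiple of $w_ay+v\mu(y)$, which is increasing. Decreasing $T$ stochastically lowers $g$, and hence lowers $m=Mg$, so it also adds a non-decreasing function. □

### Proof of Corollary 1

Suppose (6) holds at $y+1$. Since $p_{y+1}<1$, this forces $P(T\ge y)>0$. Subtracting $P(T=y-1)$ from both sides gives $(y+1)p_{y+1}^{\,y}P(T=y)\ge P(T\ge y)$. Hence

$$h(y)p_{y+1}^{\,y+1}\ge\frac{p_{y+1}}{y+1}.$$

Under (4), $p_y$ is concave in $y$ and $p_0\ge1/2$. Therefore

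$$\kappa(y)=(y+1)(p_{y+1}-p_y)-(y-1)(p_y-p_{y-1})\le2(p_{y+1}-p_y)\le\frac{2(p_{y+1}-p_0)}{y+1}\le\frac{p_{y+1}}{y+1},$$

which gives (8).

For the second case, treat $a$ as a function of a real variable $x$:

$$a''(x)=\beta\gamma(x)(1-\gamma(x))\Big[\beta x\tanh\frac{\alpha+\beta x}{2}-2\Big].$$

Since $e^{2.4}>11$, we have $\tanh1.2>5/6$. So $a''(x)\ge0$ when $\beta x\ge2.4$. If $\beta(y-1)\ge2.4$, it follows that $\kappa(y)\le0$. □

### Proof of Lemma 2

Unimodality is preserved under pointwise limits, and $m_z(y)$ is a polynomial in $z$, $p_y$ and $p_{y+1}$. We use two facts from Prékopa (1973): a convolution of log-concave densities is log-concave, and a log-concave density has a log-concave distribution function.

After convolving with a normal density of vanishing variance, we may assume that $H'$ is smooth and positive. We may also assume $0<z<1$ and $\beta>0$. Then $p(y)=H(\alpha+\beta y)$ and $p'(y)$ are positive and log-concave in the real variable $y$.

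Let $s=1-z$, $\psi=-\log(1-sp)$, $u=y\psi$ and $\rho=u'e^{-u}$. At integers, $Ez^{N_y}=e^{-u(y)}$. Hence

$$d(y):=s\,m_z(y)=e^{-u(y)}-e^{-u(y+1)}=\int_y^{y+1}\rho(x)\,dx.$$

The derivative $\rho'$ has the sign of $D=u''-(u')^2$.

Put $b=\psi''/\psi'$. From $sp'=\psi'e^{-\psi}$ we get $b=p''/p'+\psi'$ and $p'/p=\psi'/(e^\psi-1)$. Log-concavity of $p'$ and of $p$ gives, respectively,

$$b'\le b\psi',\qquad b\le\psi'\Big(1+\frac1{e^\psi-1}\Big)\le\psi'\Big(1+\frac1\psi\Big).\tag{A3}$$

Write $A=\psi>0$, $B=y\psi'$ and $Z=2+yb$. Differentiating, and using the first inequality in (A3), we obtain

$$u'=A+B,\qquad u''=\psi'Z,\qquad u'''=\psi'\big[b(Z+1)+yb'\big]\le\psi'b\,(Z+1+B).\tag{A4}$$

*Step 1: if $y\ge1$ and $D(y)=0$, then $D'(y)<0$.* At such a point $BZ=y(A+B)^2$, so $Z>2A+B>0$. Also $u'D'=u'u'''-2(u'')^2$.

If $b\le0$, then $u'''\le0$ and the claim follows. If $b>0$, then (A3) gives $(A+B)b/\psi'\le A+1+yb=Z-1+A$. Using (A4), then $B<Z-2A$, and then the arithmetic–geometric mean inequality,

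$$\frac{u'u'''}{(\psi')^2}\le(Z-1+A)(Z+1+B)<2(Z-1+A)\big(Z+\tfrac12-A\big)\le2\big(Z-\tfrac14\big)^2<2Z^2.$$

Since $2Z^2=2(u'')^2/(\psi')^2$, the claim follows. Thus $D$ has at most one zero on $[1,\infty)$, and it passes from positive to negative there.

*Step 2: if $D(1)>0$, then $d(0)\le\rho(1)$.* Evaluate all quantities at $y=1$ and let $U=A+B$. Since $d(0)=1-e^{-A}$ and $\rho(1)=Ue^{-A}$, we must show that $U\ge e^A-1$.

Suppose instead that $U<e^A-1$. Then (A3) gives $b<B(1+1/U)$. Moreover $A>\log(1+U)\ge2U/(2+U)$, so $B<U^2/(2+U)$. The assumption $D(1)>0$ now yields

$$U^2<B(2+b)<\frac{2U^2}{2+U}+\frac{U^3(1+U)}{(2+U)^2}=U^2\,\frac{4+3U+U^2}{4+4U+U^2}<U^2,$$

a contradiction.

*Step 3: conclusion.* If $D(1)\le0$, Step 1 shows that $\rho$ is non-increasing on $[1,\infty)$. Then $d(1)\ge d(2)\ge\cdots$, so $d$ is unimodal whatever the value of $d(0)$.

If $D(1)>0$, redefine $\rho$ on $[0,1)$ as the constant $d(0)$. This leaves every $d(y)$ unchanged. By Steps 1 and 2, $\rho$ is now non-decreasing up to some $x_0\in(1,\infty]$ and non-increasing afterwards. If $x_0=\infty$, then $d$ is non-decreasing. Otherwise, with $n=\lfloor x_0\rfloor$,

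$$d(0)\le\dots\le d(n-1)\le\rho(n),\qquad \rho(n+1)\ge d(n+1)\ge d(n+2)\ge\cdots,$$

and $d(n)\ge\min\{\rho(n),\rho(n+1)\}$. So $d$ is unimodal. □

### Proof of Proposition 2

a) We first show that, for all $c>0$ and $z\in[0,1]$,

$$g-ce_z\ \text{ does not show }(+,-,+).\tag{A5}$$

The sequence $g$ is non-increasing, so it is positive on an initial segment, possibly empty. On that segment,

$$\frac{g(k)}{g(k-1)}=1-h(k)\Big(1+\frac{v}{g(k-1)}\Big).$$

This ratio is non-increasing in $k$ because $T$ is IFR. For $z>0$, the function $\log g(k)-k\log z$ is therefore concave on the segment. The indices at which $g(k)>cz^k$ are then consecutive, which gives (A5). For $z=0$, the sequence $g-ce_0$ is non-increasing on $k\ge1$, which also gives (A5).

Suppose that $\max\{m,0\}$ is not unimodal. Then there are $i<j<l$ and $\lambda>0$ with

$$m(j)<\lambda<\min\{m(i),m(l)\}.$$

Define

$$Z_1=\{z\in[0,1]:m_z(i)\le m_z(j)\},\qquad Z_2=\{z\in[0,1]:m_z(l)\le m_z(j)\}.$$

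Both sets are closed, and by Lemma 2 their union is $[0,1]$.

Since $m_z(j)>0$, we can set $c_z=\lambda/m_z(j)$. The sequence $M(g-c_ze_z)=m-c_zm_z$ is negative at $j$. It is positive at $i$ if $z\in Z_1$, and positive at $l$ if $z\in Z_2$. Lemma 1 and (A5) therefore show that $Z_1$ and $Z_2$ are disjoint.

Next, $1\in Z_1$. Indeed, $g-c_1e_1$ is non-increasing and cannot show $(-,+)$, so Lemma 1 gives $1\notin Z_2$.

Finally, $0\in Z_2$. We treat the two hypotheses separately.

- If $w_a=w_r$, then $g-c_0e_0$ is non-negative on $k\ge1$ and cannot show $(+,-)$. Lemma 1 gives $0\notin Z_1$.
- If $\gamma(1)\le1/2$, note that the positive terms $m_0(y)=\gamma(y)^y-\gamma(y+1)^{y+1}$ sum to at most 1, while $m_0(0)\ge1/2$. So $m_0(0)\ge m_0(l)$, and Lemma 2 gives $m_0(j)\ge m_0(l)$.

We have split $[0,1]$ into two disjoint non-empty closed sets, which is impossible. Hence $\max\{m,0\}$ is unimodal.

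If $w_a=w_r$, then $m\ge0$ and $\sum_ym(y)\le w_eET$. So $m$ attains its maximum at some $y_0$. It is non-decreasing up to $y_0$ and non-increasing afterwards. Since $W(y+1)-W(y)=w_a-m(y)$, the stated shape of $W$ follows.

b) By a) and $w_a>0$, the set $I$ consists of consecutive integers. It is finite, since otherwise $W$ would eventually decrease forever, contrary to $W(y)\ge w_ay$. If $I$ is empty, $W$ is non-decreasing. Otherwise, $W$ is non-decreasing up to $\min I$, strictly decreasing from there to $\hat y$, and non-decreasing afterwards. The formula for $y^*$ follows.

c) If $m(0)>w_a$, then $0\in I$, and $y^g=\hat y=y^*$. If $m(0)\le w_a$, then $y^g=0$. In that case $y^*\ne0$ exactly when $W(y)<W(0)$, that is $G(y)>w_ay$, for some $y\ge1$. □

### Proof of Proposition 3

Let $\phi(y,p)=Eg(\mathrm{Bin}(y,p))$, which is non-increasing in both arguments. Conditioning on one trial, and differentiating the binomial probabilities, give respectively

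$$V(y+1,p)-V(y,p)=w_a-p\,\phi(y,p),\qquad \frac{\partial V(y,p)}{\partial p}=-y\,\phi(y-1,p).\tag{A6}$$

The derivative is zero for $y=0$. Write $n=y^{\rm ML}$, and note that $W(y)=V(y,p_y)$.

a) We may assume $n\ge1$. Since $V(n,p_n)<V(n-1,p_n)$, (A6) gives $\phi(n-1,p_n)>0$. For each $y<n$, the function $V(y,\cdot)$ is therefore non-increasing on $(0,p_n]$. Hence

$$W(y)=V(y,p_y)\ge V(y,p_n)>V(n,p_n)=W(n).$$

No level below $n$ is optimal.

b) We bound $V$ by a linear function of $p$, a step of the same kind as the dual bracket of Catalán (2026). Since $V(n+1,p_n)\ge V(n,p_n)$, we have $\phi(n,p_n)\le w_a/p_n$. For $y>n$ and $p\ge p_n$, it follows that $\phi(y-1,p)\le w_a/p_n$. Integrating the derivative in (A6) from $p_n$ to $p_y$ gives

$$W(n)\le V(y,p_n)\le W(y)+w_ay\,\frac{p_y-p_n}{p_n}\le\frac{p_y}{p_n}\,W(y),$$

where the last step uses $w_ay\le W(y)$. By a), either $y^*=n$ or we may take $y=y^*$. This proves (13).

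c) The upper bound is b). For the lower bound, take $\varepsilon\in(0,1)$ and an integer $t>n+1$. Let $P(T=1)=\varepsilon$ and $P(T=t)=1-\varepsilon$. Set

$$w_e=1,\qquad w_a=w_r=p_n\big(1-\varepsilon+\varepsilon\gamma(n)^n\big)\le p_n.$$

For $y\le n$ we have $p_n\phi(y,p_n)=p_n(1-\varepsilon+\varepsilon\gamma(n)^y)$. This exceeds $w_a$ for $y<n$ and equals $w_a$ at $y=n$. By (A6) and the monotonicity of $\phi$, the level $n$ is self-consistent. Moreover,

$$W(n)\ge(1-\varepsilon)(t-n),\qquad 0<W(y^*)\le W(t)\le p_nt+t\gamma(t).$$

Letting $t\to\infty$ and then $\varepsilon\to0$ shows that the supremum is at least $1/p_n$. □
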